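# HOW RARE IS A CONVOLUTION? THE VOLUME OF THE DISCRETE CONVOLUTION MODEL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The convolution test compares a law on $\{0,\dots,s\}$ with that of a sum of independent discrete variables. We ask what fraction of all laws can satisfy its null hypothesis at all. The determinant of the test's covariance matrix reduces this question to the mean absolute resultant of random polynomials. For two summands with ranges $r$ and $s-r$, the fraction is of exact order $1/\binom sr$, and its leading constant is found uniformly in $r$. The fraction of laws that are sums of $k$ nonconstant independent variables is asymptotic to an explicit multiple of $s^{-\lfloor k^2/4\rfloor}$. A typical such law has one long summand and $k-1$ nearly constant Bernoulli summands, whose rescaled biases are distributed as Wishart eigenvalues. Finally, under every symmetric Dirichlet law, the probability of being decomposable is asymptotic to $2/s$.

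## 1. INTRODUCTION

This paper concerns the null hypothesis
$$\mathbf H_0\colon\ X_1+\dots+X_k\sim z, \tag{1}$$
where the $X_i$ are independent, $X_i$ takes values in $\{0,\dots,r_i\}$, and $z$ is a probability mass vector (PMV) on $\{0,\dots,s\}$, with $s=\sum_i r_i$. Prevedello and Duffy (2020) test (1) by convolving the empirical PMVs of the summands. They show that the limiting covariance matrix $\Psi$ of this statistic has rank $s$ when the PMVs are positive and no two generating functions share a root. The vectors $z$ for which (1) can hold therefore form a set of full dimension in the simplex. We ask for its volume.

For example, $z=(z_0,z_1,z_2)$ is the law of a sum of two independent Bernoulli variables exactly when $z_1^2\ge4z_0z_2$. This region is one third of the triangle. On the other two thirds, (1) is false before any data are collected.

Deciding whether a given law is decomposable is NP-complete (Bausch and Cubitt, 2016), and Metya and Mukherjee (2026) study the distance from the uniform law to a convolution model. When all $r_i=1$, our volume is the probability that a polynomial with independent exponential coefficients has only real roots. Li (2011) computed it using formulas of Zaporozhets (2004); see also Ghosh and Zeitouni (2016). The closest work is by Klich (2026), who finds volumes of decomposable laws exactly in low degree, studies them numerically, and asks for their asymptotics under uniform and Dirichlet laws. To our knowledge, the asymptotic question for general prescribed ranges, or for a fixed number $k\ge3$ of summands, has not been raised.

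In Section 2 we pass from the rank of $\Psi$ to its determinant, and obtain an integral for the mean number of decompositions (Proposition 1). In Section 3 we determine the volume for two summands of arbitrary ranges (Theorem 1). In Section 4 we treat any fixed number of summands (Theorem 2) and answer Klich's question for all symmetric Dirichlet laws (Theorem 3). Section 5 discusses what remains open. Proofs are collected in the Appendix.

## 2. CONVOLUTION MODEL

Let $\Delta^r$ be the set of PMVs on $\{0,\dots,r\}$ whose first and last entries are positive. We call $r\ge1$ the range. We use the entries $1,\dots,r$ as coordinates, so that $\Delta^r$ has Lebesgue measure $1/r!$. A vector $x$ is identified with the polynomial $x(t)=\sum_jx_jt^j$, and convolution, written $*$, with multiplication. The Euclidean norm is $\|\cdot\|$, and $c,C$ denote positive constants that may change from line to line.

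The convolution model and its volume are
$$\mathcal M(r_1,\dots,r_k)=\{x_1*\dots*x_k:\ x_i\in\Delta^{r_i}\},\qquad \mu(r_1,\dots,r_k)=\mathbb P\big(z\in\mathcal M(r_1,\dots,r_k)\big).$$
Except in Theorem 3, $z$ is uniformly distributed on $\Delta^s$.

For polynomials $x,y$ of degrees $r,m$, the Sylvester matrix has rows $t^ix$ $(0\le i<m)$ and $t^jy$ $(0\le j<r)$. Let $R(x,y)$ be the absolute value of its determinant, the resultant. It is multiplicative in each argument. The product formula for resultants and Hadamard's inequality give
$$R(x,y)=|x_r|^m\prod_{x(\zeta)=0}|y(\zeta)|,\qquad R(x,y)\le\|x\|^m\|y\|^r. \tag{2}$$

The covariance matrix of Prevedello and Duffy is $\Psi=\sum_ic_iT_i\Sigma(x_i)T_i'$. Here $\Sigma(x)=\operatorname{diag}(x)-xx'$, the matrix $T_i$ convolves with all the PMVs except $x_i$, and the $c_i>0$ are limiting ratios of sample sizes. Let $\Psi_0$ be $\Psi$ with row and column $0$ deleted. For a Borel set $E\subseteq\prod_i\Delta^{r_i}$, let $N(E)$ be the number of tuples in $E$ whose convolution is $z$. The following is a consequence of the classical fact that the Sylvester matrix is the differential of multiplication.

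**Proposition 1 (Covariance determinant and volume).** *With $J=\prod_{i<j}R(x_i,x_j)$,*
$$\det\Psi_0=J^2\prod_{i=1}^k\Big(c_i^{r_i}\prod_{a=0}^{r_i}x_{ia}\Big),\qquad \mathbb EN(E)=s!\int_EJ\,dx_1\cdots dx_k. \tag{3}$$

Thus the quantity whose zeros lower the degrees of freedom of the test also measures the size of the model.

Write $m=r_k$ and $r=s-m$. Let $\xi=(\xi_0,\dots,\xi_r)$ and $\eta=(\eta_0,\dots,\eta_m)$ have independent standard exponential entries. Their membership of $E$ is always understood after normalization to total mass one.

**Corollary 1 (Exponential form).** *With $x=x_1*\dots*x_{k-1}$ and $\eta$ in place of the last summand,*
$$\mathbb EN(E)=\int\prod_{i<j<k}R(x_i,x_j)\ \mathbb E[R(x,\eta);E]\ dx_1\cdots dx_{k-1}. \tag{4}$$
*For $k=2$,*
$$\mathbb EN(E)=\frac1{s!}\,\mathbb E[R(\xi,\eta);E]. \tag{5}$$

Counting all decompositions bounds $\mu$ from above. Counting only those in a set on which convolution is injective bounds it from below.

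## 3. DETERMINING THE VOLUME FOR TWO SUMMANDS

We first consider summands of bounded range, which turn out to be nearly constant. For $y$ of degree $m$, call the pair $(x,y)$ *separated* if the annulus $1/\log m\le|t|\le\log m$ contains every root of $y$ and no root of $x$. A separated pair of PMVs is determined by $m$ and $x*y$.

**Lemma 1 (Short summands).** *Fix $r_1,\dots,r_{k-1}$, with sum $r$, and put $x=x_1*\dots*x_{k-1}$. There is $\delta\in(0,1/2)$ for which the following hold as $m\to\infty$.*

*(i) If some $x_i$ has all its entries at most $1-\delta$, then $\mathbb ER(x,\eta)\le Ce^{-cm}$.*

*(ii) Suppose instead that $x_{ia_i}>1-\delta$ for each $i$. Put $u_{ij}=mx_{ij}$ for $j\ne a_i$, $|u|=\sum u_{ij}$ and $a=\sum a_i$. Then $\mathbb ER(x,\eta)\le Ce^{-|u|/2}$. For fixed $u$, both $\mathbb ER(x,\eta)$ and $\mathbb E[R(x,\eta);\text{separated}]$ tend to $a!\,(r-a)!\,e^{-|u|}$.*

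When both ranges grow, the resultant is governed by its extreme monomials $\xi_0^m\eta_m^r$ and $\xi_r^m\eta_0^r$, each of mean $r!\,m!$. The other terms contribute a constant factor. To describe it, for $0<\gamma\le1$ put
$$F_\gamma(w)=1+\gamma\,\frac{e^w-1}{w},\qquad G_\gamma(w)=1+\frac{1-e^{-w/\gamma}}{w},$$
$$\kappa(\gamma)=\exp\left(-\frac1{2\pi i}\int_{1-i\infty}^{1+i\infty}\frac{F_\gamma'(w)}{F_\gamma(w)}\log G_\gamma(w)\,dw\right), \tag{6}$$
with the principal logarithm. Set $F_0=1$, $G_0=1+1/w$ and $\kappa(0)=1$. Let $\mathbb P^*$ be the law of $(\xi,\eta)$ tilted by the density $\xi_0^m\eta_m^r/(r!\,m!)$.

**Lemma 2 (Resultant near an extreme monomial).** *The function $\kappa$ is positive and continuous on $[0,1]$, and $\kappa(1)=2/e$. Suppose that $r\le m$, $r\to\infty$ and $r/m\to\gamma$. Then*
$$R(\xi,\eta)/(\xi_0^m\eta_m^r)\to\kappa(\gamma)\quad\text{in }\mathbb P^*\text{-probability}.$$
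*Moreover, with $\mathbb P^*$-probability tending to one, all roots of $\eta$ lie inside the circle $|t|=e^{1/r}$ and all roots of $\xi$ lie outside it.*

**Lemma 3 (The extreme monomials dominate).** *In the same limit, $\limsup\mathbb ER(\xi,\eta)/(r!\,m!)\le2\kappa(\gamma)$.*

Together the three lemmas cover every pair of ranges.

**Theorem 1 (Volume for two summands).** *Uniformly over $1\le r\le m$, as $s=r+m\to\infty$,*
$$\mu(r,m)=(1+o(1))\ \frac{\kappa(r/m)}{1+\mathbf 1_{\{r=m\}}}\ \binom sr^{-1}\sum_{a=0}^r\binom ra^{-1}.$$
*In particular, $\mu(r,m)$ is of exact order $\binom sr^{-1}$, and*
$$\mu(r,r)=\Big(\frac2e+o(1)\Big)\binom{2r}r^{-1}.$$

## 4. MORE SUMMANDS AND OTHER PRIORS

Let $\mathcal D_k$ be the union of the models $\mathcal M(r_1,\dots,r_k)$ over all positive ranges with sum $s$. It is the set of laws in $\Delta^s$ that are sums of $k$ nonconstant independent variables.

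The Laguerre form of Selberg's integral (Mehta, 2004, Chapter 17) and the duplication formula give
$$S_p:=\int_{(0,\infty)^p}\prod_{i<j}|u_i-u_j|\,e^{-\sum_iu_i}\,du=\prod_{j=1}^p\frac{j!}{2^{j-1}},\qquad S_0=1. \tag{7}$$
Let $\mathcal L_p$ be the law of $p$ unordered points with density proportional to this integrand. It is the eigenvalue law of one half of a standard real $p\times p$ Wishart matrix with $p+1$ degrees of freedom. Call $(p,q)$ *balanced* if $p+q=k-1$ and $|p-q|\le1$.

**Theorem 2 (Sums of $k$ variables).** *Fix $k\ge2$. As $s\to\infty$,*
$$\mathbb P(z\in\mathcal D_k)=(1+o(1))\,s^{-\lfloor k^2/4\rfloor}\sum_{(p,q)\ \mathrm{balanced}}S_pS_q .$$
*Conditionally on $z\in\mathcal D_k$, with probability tending to one, the decomposition into $k$ summands is unique up to order and $k-1$ of the summands are Bernoulli. Of these, $p$ have success probabilities $u_1/s,\dots,u_p/s$ below $1/2$, and $q$ have failure probabilities $v_1/s,\dots,v_q/s$ below $1/2$. In the limit, $(p,q)$ is uniform on the balanced pairs and, given $(p,q)$, the configurations $u$ and $v$ are independent with laws $\mathcal L_p$ and $\mathcal L_q$.*

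The first cases are as follows.

| $k$ | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|
| Leading term | $2/s$ | $1/s^2$ | $2/s^4$ | $1/s^6$ | $3/s^9$ | $9/(4s^{12})$ |

Under other Dirichlet laws the density of $z$ is not constant and Corollary 1 no longer applies. Nevertheless, the first entry of the table is unchanged.

**Theorem 3 (Dirichlet laws).** *Fix $\alpha>0$ and let $z$ have the Dirichlet$(\alpha,\dots,\alpha)$ law on $\Delta^s$. Then $\mathbb P(z\in\mathcal D_2)=(2+o(1))/s$.*

The proof explains the constant. To first order, $z$ is decomposable when $z_s/z_{s-1}$ is the smallest of its successive ratios, or when the same holds for $z$ read backwards.

## 5. DISCUSSION

The convolution model has full dimension but small volume, exponentially small when two summands have comparable ranges. Hypothesis (1) is therefore a strong restriction on $z$, even where the test has as many degrees of freedom as Pearson's. For a Bayesian test of decomposability, Theorem 3 gives prior odds asymptotic to $2/s$ under every symmetric Dirichlet prior, including that of Jeffreys. The dominance of Bernoulli summands parallels the role of linear factors in the reducibility of random integer polynomials (Borst et al., 2018).

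Two questions remain. For three or more long summands, grouping them into two blocks and applying Theorem 1 gives an upper bound, but we have not determined the exponential rate. We have also not extended Theorems 1 and 2 in full to $\alpha\neq1$.

## APPENDIX

### Proof of Proposition 1

For $k=2$, tangent vectors to $\Delta^r$ and $\Delta^m$ have the form $(t-1)f$ and $(t-1)g$, with $\deg f<r$ and $\deg g<m$. The differential of convolution sends them to $(t-1)(fy+gx)$. In our coordinates, multiplication by $t-1$ is triangular with unit diagonal, so the absolute Jacobian is $R(x,y)$. The chain rule and multiplicativity of $R$ give $J$ for general $k$. The second identity in (3) is now the area formula.

If $D$ is the Jacobian matrix, then $\Psi_0=D\operatorname{diag}(c_i\Sigma_0(x_i))D'$, where $\Sigma_0$ omits row and column $0$ of $\Sigma$. Since $\det\Sigma_0(x_i)=\prod_{a=0}^{r_i}x_{ia}$, the first identity follows. ∎

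### Proof of Corollary 1

The vector $\eta/\|\eta\|_1$ is uniform on $\Delta^m$ and independent of $\|\eta\|_1$, and $\mathbb E\|\eta\|_1^r=s!/m!$. As $R$ is homogeneous of degree $r$ in $\eta$, (3) gives (4). The same argument for $\xi$, with $\mathbb E\|\xi\|_1^m=s!/r!$, gives (5). ∎

### Proof of Lemma 1

Let $M(x)=|x_r|\prod_\zeta\max(1,|\zeta|)$ be the Mahler measure. It is multiplicative, and by Jensen's formula it is the geometric mean of $|x|$ on the unit circle. Hence
$$M(x_i)\le\|x_i\|\le(\max\nolimits_jx_{ij})^{1/2}.$$
By (2),
$$R(x,\eta)=M(x)^m\,\Pi,\qquad \Pi=\prod_{x(\zeta)=0}\frac{|\eta(\zeta)|}{\max(1,|\zeta|)^m}.$$
Since $\mathbb E\Pi\le\mathbb E\|\eta\|_1^r=O(m^r)$, part (i) follows.

In (ii), the same bound gives $M(x)^m\le e^{-|u|/2}$. Expanding the logarithm on the unit circle, where the linear term has mean zero, gives
$$\log M(x_i)=\log x_{ia_i}+O\big((1-x_{ia_i})^2\big).$$
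So $M(x)^m\to e^{-|u|}$ for fixed $u$.

If $\delta$ is small, Rouché's theorem shows that $x$ has $a$ roots in $|t|<1/2$ and $r-a$ in $|t|>2$. Thus $\Pi\le W^r$, where $W=\sum_l2^{-l}(\eta_l+\eta_{m-l})$ has moments bounded uniformly in $m$. This proves the upper bound.

For fixed $u$ and large $m$, Rouché's theorem also applies with radii $1/\log m$ and $\log m$. Furthermore,
$$|\eta(t)-\eta_0|\le2|t|W\quad(|t|\le\tfrac12),\qquad |t^{-m}\eta(t)-\eta_m|\le2W/|t|\quad(|t|\ge2).$$
It follows that $\Pi-\eta_0^a\eta_m^{r-a}\to0$ in $L^1$, and that $(x,\eta)$ is separated with probability tending to one. Both limits follow. ∎

### Proof of Lemma 2

*The limiting functions.* Let $w=1+i\omega$. For $|\omega|\le\pi$,
$$\operatorname{Re}\frac{e^w-1}w=\int_0^1e^v\cos(\omega v)\,dv\ge\int_0^1e^v\cos(\pi v)\,dv>-0.35 .$$
For $|\omega|\ge\pi$, the same quantity is at least $-e/|w|-1/|w|^2>-0.92$. Hence $\operatorname{Re}F_\gamma\ge0.08$. Also $\operatorname{Re}G_\gamma\ge1-1/e$. The integrand in (6) is therefore $O(\gamma/|w|^2)$, and the exponent is real by conjugate symmetry. This proves positivity and continuity of $\kappa$.

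*Location of the roots.* Under $\mathbb P^*$ all entries remain independent. Only $\xi_0$ and $\eta_m$ change law, becoming gamma variables of shapes $m+1$ and $r+1$. We may condition on these two and assume that $\xi_0/m\to1$ and $\eta_m/r\to1$. Put $f=\xi/\xi_0$ and $g=t^{-m}\eta/\eta_m$. Their means are
$$\bar f=1+\xi_0^{-1}\sum_{j=1}^rt^j,\qquad \bar g=1+\eta_m^{-1}\sum_{j=1}^mt^{-j}.$$

Parametrize $\Gamma=\{|t|=e^{1/r}\}$ by $t=e^{w/r}$, $|\omega|\le\pi r$, so that $|t-1|\ge c|w|/r$. Summing the series shows that $\bar f-1$, $t\bar f'/r$ and $\bar g-1$ are uniformly $O(1/|w|)$. They converge locally uniformly in $\omega$ to $F_\gamma-1$, $F_\gamma'$ and $G_\gamma-1$. In particular, $\operatorname{Re}\bar f$ and $\operatorname{Re}\bar g$ eventually exceed $0.07$ on $\Gamma$.

Write $\langle\cdot\rangle$ for the average over $\Gamma$ and $|\cdot|_p$ for the associated $L^p$ norm. Let $\phi=f-\bar f$ and $\psi=g-\bar g$. Their Fourier coefficients on $\Gamma$ are independent centred exponentials multiplied by $O(1/r)$ for $\phi$, which has $r$ terms, and by $O(e^{-j/r}/r)$ for $\psi$. Taking second and fourth moments gives
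$$|\phi|_4,\ |\psi|_4=O_P(r^{-1/2}),\qquad |t\phi'|_2,\ |t\psi'|_2=O_P(r^{1/2}).$$
Integrating the derivative of $|\phi|^3$ around $\Gamma$ gives $|\phi|_\infty^3\le|\phi|_3^3+6\pi|\phi|_4^2|t\phi'|_2$, and likewise for $\psi$. So both tend uniformly to zero in probability.

With probability tending to one, $f$ and $g$ thus have positive real parts on $\Gamma$. By the minimum principle, this holds for $f$ inside $\Gamma$ and for $g$ outside it. The statement about roots follows.

*The resultant.* On this event $\log g$ is analytic outside $\Gamma$ and vanishes at infinity. By (2) and the residue theorem,
$$\log\frac{R(\xi,\eta)}{\xi_0^m\eta_m^r}=\sum_{f(\zeta)=0}\log g(\zeta)=-\Big\langle\frac{tf'}f\log g\Big\rangle. \tag{8}$$
In $L^2(\Gamma)$ we have
$$\frac{tf'}f=\frac{t\bar f'}{\bar f}+\frac{t\phi'}{\bar f}+o_P(r^{1/2}),\qquad \log g=\log\bar g+\frac\psi{\bar g}+o_P(r^{-1/2}).$$
The main terms have norms $O_P(r^{1/2})$ and $O_P(r^{-1/2})$ respectively, so the remainders contribute $o_P(1)$ to (8).

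By Bessel's inequality, for fixed $h$ the centred variables $\langle t\phi'h\rangle$ and $\langle\psi h\rangle$ have variances at most $C|h|_2^2$ and $Cr^{-2}|h|_2^2$. Apply the first bound conditionally on $\psi$, with $h=(\log\bar g+\psi/\bar g)/\bar f$. Apply the second with $h=t\bar f'/(\bar f\bar g)$. All terms involving $\phi$ or $\psi$ then tend to zero in probability. What remains is
$$-\frac1{2\pi}\int_{-\pi r}^{\pi r}\frac{t\bar f'}{r\bar f}\log\bar g\,d\omega,$$
which tends to $\log\kappa(\gamma)$ by dominated convergence.

*The value at $\gamma=1$.* Take $m=r$, $\xi_0=\eta_r=r+1$ and all other entries equal to $1$. Then $f=\bar f$ and $g=\bar g$, so the normalized resultant tends to $\kappa(1)$. Since $\eta-\xi=r(t^r-1)$, row operations give
$$\frac{R(\xi,\eta)}{(r+1)^{2r}}=\frac{r^r\prod_{\zeta^r=1}|\xi(\zeta)|}{(r+1)^{2r}}=\frac{r^r(2r+1)(r+1)^{r-1}}{(r+1)^{2r}}\to\frac2e.\qquad∎$$

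### Proof of Lemma 3

Let $\theta=0.36$, so that $e\theta<1$ and $(\log2)/(2\theta)<0.963$. A small absolute constant $\gamma_0$ is chosen in Case 2 below.

Let $\xi_a$ be the largest entry of $\xi$, and put $\xi^\circ=\xi-\xi_at^a$. Define
$$L=\begin{cases}\{0,\dots,m\},&r\ge\gamma_0m,\\ \{0\le l\le m:\ l<a\text{ or }l>a+m-r\},&r<\gamma_0m.\end{cases}$$
In either case $|L|=O(r)$. Let $\eta_b$ be the largest entry of $\eta$ with index in $L$. Let $V$ list the remaining variables $\xi_j$ $(j\ne a)$ and $\eta_l$ $(l\in L\setminus\{b\})$. Set
$$A=\max(\xi_a,\theta m),\qquad B=\max(\eta_b,\theta r),\qquad U=\sum_{v\in V}v^2,\qquad H=\prod_{v\in V}h(v),$$
where $h(v)=\exp\min(5v^2/r,\,0.98v)$. Finally, let
$$\tilde A^2=A^2+\|\xi^\circ\|^2,\qquad \tilde B^2=B^2+\sum_{l\in L\setminus\{b\}}\eta_l^2+10^{-4}\|\xi^\circ\|^2 .$$

We have $\log(1+v^2)\le\min(v^2,v)$ for $v\ge0$, and $\log(1+v^2)\le v\log2$ on $[0,1]$ by convexity. Hence, for $p\ge r$ and $D\ge\theta p$,
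$$(1+v^2/D^2)^{p/2}\le\exp\min(4v^2/r,\,0.963v)\qquad(0\le v\le D),$$
$$(1+10^{-4}v^2/D^2)^{p/2}\le\exp\min(v^2/r,\,0.014v)\qquad(v\ge0).$$
Using $1+\sum_i v_i\le\prod_i(1+v_i)$, we obtain
$$\tilde A^m\le A^m\prod_{j\ne a}h(\xi_j),\qquad \tilde A^m\tilde B^r\le A^mB^rH. \tag{9}$$
Also, $h(v)^{1.01}\le1+6v^2e^{0.99v}/r$, so a standard exponential variable $v$ satisfies
$$\mathbb Eh(v)^{1.01}\le1+C/r. \tag{10}$$

In the Sylvester matrix, $\xi_a$ occupies columns $a,\dots,a+m-1$ and $\eta_b$ occupies columns $b,\dots,b+r-1$. The number of columns containing both equals the number containing neither, namely
$$d=\min\{r,\ a+(m-b),\ b+(r-a)\}.$$
Put $d'=\min(d,5)$. We claim that, outside an event contributing $o(r!\,m!)$ to $\mathbb ER(\xi,\eta)$,
$$R(\xi,\eta)\le C\,A^mB^rH\,(U/r^2)^{d'/2}. \tag{11}$$

*Case 1: $r\ge\gamma_0m$.* Divide the $\xi$-rows by $\tilde A$ and the $\eta$-rows by $\tilde B$. The squared entries of the resulting matrix sum to at most $s$. Choose $d'$ columns containing neither $\xi_a$ nor $\eta_b$. Each has squared norm at most $U/(\theta r)^2$. By the arithmetic–geometric mean inequality, the squared norms of the other columns have product at most $(s/(s-d'))^{s-d'}\le e^{d'}$. Hadamard's inequality for columns and (9) give (11).

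*Case 2: $r<\gamma_0m$.* We discard the two events
$$\{\xi_a<\theta m\},\qquad \Big\{\sum_l(\eta_l-8)_+>10^{-3}m\Big\}.$$
Since $e^{-8}<10^{-3}$, the second has probability at most $e^{-cm}$ by Chernoff's bound. Summing (9) over the possible values of $a$ and using (10),
$$\mathbb E\|\xi\|^m\le Cr\,m!,\qquad \mathbb E[\|\xi\|^m;\xi_a<\theta m]\le Cr(e\theta)^mm! .$$
These constants do not depend on $\gamma_0$. Moreover,
$$\mathbb E\|\eta\|_1^{2r}\le(r!)^24^r\binom{m+2r}{2r}\le(r!)^2e^{\epsilon m},$$
where $\epsilon\to0$ as $\gamma_0\to0$. By (2), independence and the Cauchy–Schwarz inequality, the discarded events contribute $o(r!\,m!)$ if $\gamma_0$ is small.

Outside them, split $\eta$ into $\min(\eta,8)$ and $(\eta-8)_+$. Young's inequality gives, for small $\gamma_0$,
$$\|\xi^\circ*\eta\|\le\|\xi^\circ\|\big(8\sqrt{r(m+1)}+10^{-3}m\big)\le10^{-2}\xi_a\|\xi^\circ\|.$$
From each row $v=t^j\eta$ subtract $\sum_{i<m}(v_{a+i}/\xi_a)t^i\xi$, which leaves the determinant unchanged. The new row is a difference of two nonnegative vectors. The first is $v^{\rm out}$, the part of $v$ outside columns $a,\dots,a+m-1$. The second is bounded entrywise by a shift of $\xi^\circ*\eta/\xi_a$. The squared norm of the new row is therefore at most
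$$\|v^{\rm out}\|^2+10^{-4}\|\xi^\circ\|^2 .$$
Only entries $\eta_l$ with $l\in L$ occur in $v^{\rm out}$, so this is at most $\tilde B^2$. In $d$ of the rows $\eta_b$ is absent from $v^{\rm out}$, and the bound is at most $U$. Hadamard's inequality for rows gives $R\le\tilde A^m\tilde B^r(U/\tilde B^2)^{d'/2}$, and (11) follows from (9).

*Summation.* Fix a possible pair $(a,b)$, and regard the right side of (11) as a function of unrestricted independent exponentials. Then $A$, $B$ and $(H,U)$ are independent, with $\mathbb EA^m\le2\,m!$ and $\mathbb EB^r\le2\,r!$. By (10), $H$ is bounded in $L^{1.01}$. By Minkowski's inequality, $U/r$ is bounded in every $L^p$ with $p<\infty$. Hölder's inequality shows that the pair contributes at most $Cr^{-d'/2}r!\,m!$.

There are $O(r^2)$ pairs with $d\ge5$ and $O(1)$ pairs with $1\le d\le4$. Together they contribute $O(r^{-1/2})\,r!\,m!$. Only $(a,b)=(0,m)$ and $(r,0)$ remain, and reversing both vectors exchanges them.

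For $(0,m)$, the outcomes with $\xi_0<\theta m$ or $\eta_m<\theta r$ contribute $O((e\theta)^r)\,r!\,m!$, by (11). On the rest, $R/(\xi_0^m\eta_m^r)\le CH$. The law of $H$ is unchanged under $\mathbb P^*$, so this bound gives uniform integrability. By Lemma 2, the pair contributes at most $(\kappa(\gamma)+o(1))\,r!\,m!$. ∎

### Proof of Theorem 1

By passing to subsequences, we may assume that either $r$ is fixed, or $r\to\infty$ and $r/m\to\gamma$.

Suppose that $r$ is fixed. Substitute $x_j=u_j/m$ in (4), and apply Lemma 1 and dominated convergence. The mean number of decompositions and the mean number of separated decompositions both equal
$$(1+o(1))\,m^{-r}\sum_{a=0}^ra!\,(r-a)! .$$
They bound $\mu(r,m)$ from above and below. Since $\kappa(0)=1$, this is the assertion.

Now let $r\to\infty$, so that $\sum_a\binom ra^{-1}\to2$. By (5) and Lemma 3, the mean number of decompositions is at most $(2\kappa(\gamma)+o(1))/\binom sr$. When $r=m$, decompositions almost surely occur in distinct pairs $(x,y)$, $(y,x)$. This gives the upper bound in both cases.

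For the lower bound, let $E$ be the event that the roots lie as in Lemma 2. If $r<m$, require also that $(\xi*\eta)_m>(\xi*\eta)_r$. Under $\mathbb P^*$, the left side is at least $\xi_0\eta_m=(1+o_P(1))mr$, while the right side has mean $m+r+1$. Hence $\mathbb P^*(E)\to1$.

The location of the roots makes convolution injective on $E$. By (5), Lemma 2 and Fatou's lemma, the image of $E$ has probability at least $(\kappa(\gamma)-o(1))/\binom sr$. If $r<m$, this image lies in $\{z_m>z_r\}$. Its reversal is then a disjoint subset of the model with the same volume, which doubles the bound. ∎

### Proof of Theorem 2

Let $\nu=\lfloor k^2/4\rfloor$. Place a summand of largest range $m\ge s/k$ last, and let $r=s-m$. If $r>\nu$ and $s$ is large, then $z$ lies in a two-summand model with both ranges exceeding $\nu$. By Theorem 1, this has probability at most
$$C\sum_{\nu<j\le s/2}\binom sj^{-1}=O(s^{-\nu-1}).$$
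Only finitely many choices of $r_1,\dots,r_{k-1}$ remain. For each we use (4) and Lemma 1, where the region in part (i) is negligible.

In part (ii), let $p$ be the number of indices with $a_i=0$, and let $q=k-1-p$. If $a_i=a_j=0$, the last column of the Sylvester matrix of $x_i,x_j$ is $O(|u|/m)$. If $a_i,a_j>0$, the same is true of the first column. In both cases $R(x_i,x_j)=O(|u|/m)$, and in every case $R(x_i,x_j)\le1$. The contribution to (4) is thus $O(m^{-\nu'})$, with
$$\nu'=r+\binom p2+\binom q2=(r-k+1)+\frac{k^2-1+(p-q)^2}4 .$$
We have $\nu'\ge\nu$, with equality exactly when $r=k-1$ and $(p,q)$ is balanced.

In that case the short summands are Bernoulli, and $R(x_i,x_j)=|x_{i1}-x_{j1}|$. This equals $|u_i-u_j|/m$ within each of the two groups and tends to $1$ between them. There are $\binom{k-1}p$ ways to assign the groups. Lemma 1 supplies the factor $p!\,q!$, and ignoring the order of the short summands divides the count by $(k-1)!$. These three factors cancel.

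By dominated convergence and (7), the mean number of unordered decompositions of type $(p,q)$ is $(1+o(1))S_pS_q\,m^{-\nu}$. The same holds if only separated decompositions are counted. A vector $z$ has at most one separated decomposition with $k-1$ Bernoulli summands, up to order. We have also shown that any other decomposition into $k$ summands exists with probability $o(s^{-\nu})$. The asymptotic formula and uniqueness follow.

Inserting in the same integrals a bounded continuous function, symmetric within each group, gives the limit laws. ∎

### Proof of Theorem 3

Write $z=Z/\|Z\|_1$, where $Z_0,\dots,Z_s$ are independent gamma variables of shape $\alpha$. Extend all vectors by zero. Then $z\in\mathcal D_2$ means that $Z=x*y$, with $x\in\Delta^r$, $1\le r\le s/2$ and $y\ge0$. Let $x_a$ be a largest entry of $x$.

Call an event *negligible* if its probability is $o(1/s)$. Outside a negligible event,
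$$\alpha s/2\le\|Z\|_1\le2\alpha s,\qquad \max_uZ_u\le\log^2s,\qquad \sum_{u=0}^s|\log Z_u|\le Cs .$$
We use these bounds throughout.

We also need a concentration bound. If $\Phi$ is $K$-Lipschitz in each $Z_u$, its Doob martingale differences are bounded in absolute value by $K(Z_u+\alpha)$. These variables have exponential moments, so Chernoff's method gives
$$\mathbb P(\Phi\le\mathbb E\Phi-\epsilon s)\le e^{-cs},\qquad c=c(K,\epsilon,\alpha)>0. \tag{12}$$

*Step 1: for each $\beta>0$, decompositions with $r\ge\beta s$ are negligible.* For nonnegative vectors, $\|x*y\|\ge\|x\|\|y\|$. After normalizing $y$, (2) therefore gives
$$R(x,y)\le\|z\|^r\le(Cs^{-1}\log^2s)^{\beta s/2}.$$
By (3), the vectors $z$ concerned have uniform probability at most $2^s(Cs^{-1}\log^2s)^{\beta s/2}$. By Stirling's formula and the bounds above, their Dirichlet density relative to the uniform law is at most $e^{Cs}$. The product is $o(1/s)$.

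*Step 2: for each $\delta>0$ there is $\beta\in(0,1/4)$ such that decompositions with $r\le\beta s$ and $x_a\le1-\delta$ are negligible.* Let $x_b$ be a largest entry with $b\ne a$. We distinguish two cases according to a small threshold $\tau$.

Suppose first that $x_b<\tau$. Put $x^\circ=x-x_at^a$ and $\bar y=y/\|y\|_1$. Then
$$Z\ge(\alpha s/2)\,x^\circ*\bar y,\qquad \|x^\circ\|_1\ge\delta,\qquad \|x^\circ\|^2\le\tau.$$
We use Maurey's sampling argument (Pisier, 1981). If $\hat y$ is the empirical PMV of $n=\lceil\sqrt\tau\,s\rceil$ draws from $\bar y$, the mean of $\|x^\circ*(\hat y-\bar y)\|_1$ is at most $\sqrt{(s+1)\tau/n}\le2\tau^{1/4}$. Choose $\hat y$ satisfying this bound.

Approximate $x^\circ$ by a point $\tilde x$ of a $\tau^{1/4}$-net, in $\ell^1$, of the nonnegative vectors on $\{0,\dots,r\}$ with mass in $[\delta,1]$. The vector $w=(\alpha s/2)\,\tilde x*\hat y$ satisfies
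$$\|w\|_1\ge\alpha\delta s/2,\qquad \Phi_w:=\sum_{u=0}^s(w_u-Z_u)_+\le2\alpha\tau^{1/4}s .$$
It belongs to a deterministic list of at most $s\binom{s+n}n(1+2\tau^{-1/4})^{\beta s+1}$ vectors.

For each fixed $w$ in the list, Jensen's inequality gives $\mathbb E\Phi_w\ge s\,\mathbb E(\alpha\delta/3-Z_0)_+$. For small $\tau$, (12) bounds the probability that $\Phi_w\le2\alpha\tau^{1/4}s$ by $e^{-cs}$, where $c$ depends only on $\alpha$ and $\delta$. The union bound is exponentially small if we choose first $\tau$, and then $\beta$, small enough.

Suppose next that $x_b\ge\tau$. In $Z_u=\sum_jx_jy_{u-j}$, use $y_v\le Z_{v+a}/x_a$ for the terms $j\ne a$, and $y_v\le Z_{v+b}/x_b$ for the term $j=a$. This gives $Z\le h*Z$ for a kernel $h\ge0$ supported on $0<|j|\le\beta s$, with $\|h\|_1\le1/\tau$. Thus
$$\Phi_h:=\sum_{u=0}^s\big(Z_u-(h*Z)_u\big)_+=0 .$$
For fixed $h$, the variables $Z_u$ and $(h*Z)_u$ are independent. Jensen's inequality gives $\mathbb E\Phi_h\ge\epsilon s$, where $\epsilon=\mathbb E(Z_0-\alpha/\tau)_+>0$.

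The function $\Phi_h$ is $(1+1/\tau)$-Lipschitz in each $Z_u$, and $|\Phi_h-\Phi_{\tilde h}|\le2\alpha s\|h-\tilde h\|_1$. The kernels have an $\epsilon/(4\alpha)$-net of size $C^{\beta s}$, with $C=C(\alpha,\tau)$, and some point of the net must satisfy $\Phi_{\tilde h}\le\epsilon s/2$. By (12), this is negligible after decreasing $\beta$.

*Step 3: the remaining decompositions with $r\ge2$ are negligible.* We choose a small $\lambda>0$, then a small $\delta\le1/8$, and then $\beta$ from Step 2. After rescaling $y$, a remaining decomposition has the form
$$Z=(t^a+f)*y,\qquad f\ge0,\qquad f_a=0,\qquad \varepsilon:=\|f\|_1\le2\delta.$$
With $Y_v=y_{v-a}$, this reads
$$Z_v=Y_v+\sum_jf_jY_{v+a-j},\qquad 0\le Y\le Z. \tag{13}$$

The vector $Y$ vanishes on the set $O$ formed by the first $a$ and the last $r-a$ indices. Let $O'$ be formed by the first $2r$ and the last $2r$ indices. Summing (13) over $O$ gives $\sum_OZ_v\le2\delta\sum_{O'}Z_v$, and hence $\sum_OZ_v\le4\delta\sum_{O'\setminus O}Z_v$. For given $a$ and $r$, this has probability at most
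$$\mathbb E\exp\Big(\frac12\sum_{O'\setminus O}Z_v-\frac1{8\delta}\sum_OZ_v\Big)\le(64\delta)^{\alpha r}.$$
If $\delta$ is small in terms of $\lambda$, the union over all $a$ and all $r>r_0:=\lfloor\lambda\log s\rfloor$ is negligible.

Let $r\le r_0$ and $\sigma=s^{-0.9/\alpha}$. Consider a block of $4r_0+1$ consecutive entries of $Z$. If $\lambda$ is small, then with probability at least $s^{-0.95}$ its central entry is at most $\sigma$ and all the others lie in $[1,2]$. Disjoint blocks are independent, so such a block exists outside a negligible event.

Let $u$ be its centre. By (13), $Y_v\ge1-2\varepsilon\ge1/2$ for $0<|v-u|\le r$. Another use of (13) gives $\sigma\ge Z_u\ge\varepsilon/2$. Hence
$$\varepsilon\le2\sigma,\qquad Z_v\le2\sigma\log^2s\quad(v\in O).$$
If $r\ge2$, two of $Z_0,Z_1,Z_{s-1},Z_s$ obey this bound. That event has probability $s^{-1.8+o(1)}$ and is negligible.

*Step 4: a Bernoulli summand.* It remains to consider the event $\mathcal B$ that $Z=(1+\varepsilon t)*y$ for some $y\ge0$ and $0<\varepsilon\le2\sigma$, together with its reversal. Their intersection is negligible, as it forces $Z_0,Z_s\le2\sigma\log^2s$. So it suffices to show that $s\,\mathbb P(\mathcal B)\to1$. We also discard the negligible event
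$$\{Z_s\le2\sigma\log^2s,\ Z_{s-1}<\sqrt\sigma\}.$$

Define $y_0=Z_0$ and $y_u=Z_u-\varepsilon y_{u-1}$. A value $\varepsilon$ yields a decomposition exactly when $y_0,\dots,y_{s-1}\ge0$ and $y_s=0$. As long as the preceding terms are nonnegative,
$$Z_u-\varepsilon Z_{u-1}\le y_u\le Z_u. \tag{14}$$
Let $\rho_u=Z_u/Z_{u-1}$, reading indices modulo $s+1$ in this definition, and fix $K>1$. By the form of the gamma density, any $W\ge0$ independent of $Z_s$ satisfies
$$\mathbb P(Z_s\le KW)\le K^\alpha\,\mathbb P(Z_s<W). \tag{15}$$

For the lower bound, cyclic symmetry shows that $\rho_s$ is the smallest of the $s+1$ ratios with probability $1/(s+1)$. By (15), the event $K\rho_s\le\min_{1\le u<s}\rho_u$ has probability at least $K^{-\alpha}/(s+1)$.

On this event, outside the negligible sets, the block of Step 3 gives $K\rho_s\le\sigma$. Consequently $Z_{s-1}\ge\sqrt\sigma$. By (14), $y_0,\dots,y_{s-1}\ge0$ for every $\varepsilon\le K\rho_s$. We have $y_s>0$ at $\varepsilon=0$, whereas at $\varepsilon=K\rho_s$,
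$$y_s\le Z_s-KZ_s(1-\sqrt\sigma\log^2s)<0$$
for large $s$. By continuity, $\mathcal B$ occurs.

For the upper bound, let $\rho_u'=\rho_u$ if its denominator is at least $\sqrt\sigma$, and let $\rho_u'=\infty$ otherwise. On $\mathcal B$, outside the negligible sets, $\rho_s\le\varepsilon$ and $Z_s<\sqrt\sigma\le Z_{s-1}$. If $1\le u<s$ and $Z_{u-1}\ge\sqrt\sigma$, then (14) gives, for large $s$,
$$Z_u\ge\varepsilon y_{u-1}\ge\varepsilon(Z_{u-1}-2\sigma\log^2s)\ge\varepsilon Z_{u-1}/K.$$
Therefore $Z_s\le KW$, where
$$W=\mathbf 1_{\{Z_{s-1}\ge\sqrt\sigma\}}\min\Big(\sqrt\sigma,\ Z_{s-1}\min_{1\le u<s}\rho_u'\Big)$$
is independent of $Z_s$. If $Z_s<W$, then $\rho_s'$ is the strict minimum of $\rho_0',\dots,\rho_s'$. By cyclic symmetry, this has probability at most $1/(s+1)$. Applying (15) and combining the two bounds,
$$K^{-\alpha}\le\liminf s\,\mathbb P(\mathcal B)\le\limsup s\,\mathbb P(\mathcal B)\le K^\alpha .$$
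Letting $K\downarrow1$ completes the proof. ∎
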